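# Every non-Clifford gate makes distribution learning hard by its second use

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output distributions of Clifford circuits can be learned efficiently from samples, whereas one qubit $T$-gate is known to make density modelling as hard as learning parities with noise (LPN). In this work, we ask whether this transition is a property of the $T$-gate, or of leaving the Clifford group. We first prove that the transition can fail: in every prime dimension $p\equiv5\pmod 6$, Clifford circuits of any depth with a single $T$-gate remain efficiently learnable. We explain this by a dichotomy. For any fixed gate or magic state, learning is either efficient or LPN-hard, depending only on whether the supports of the output distributions reveal their translation symmetries. We then show that on qubits one use of *any* non-Clifford gate gives hardness, and that in every prime dimension two uses do. The proof is $p$-adic, and finds stabilizer bases in which no amplitude vanishes. Finally, we show that $2$ is the only prime dimension in which one copy of every magic state suffices, and that $T$ is the only exception among cubic phase gates in dimension $p\ge5$.

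---

In many questions about quantum circuits, the choice of non-Clifford gate is immaterial. Each one completes the Clifford group to a universal gate set in prime dimension [1, 2], and a constant number of them can always be simulated classically. Likewise, algorithms that learn a doped qubit stabilizer state from quantum copies work for arbitrary non-Clifford gates [3, 4].

Learning from classical samples is more delicate. Hinsche et al. [5] showed that the output distributions of Clifford circuits are efficiently learnable, and that one qubit $T$-gate makes learning their probabilities LPN-hard. Later work treated free fermions [6] and random circuits [7]. The argument of Ref. [5] uses a specific feature of the $T$-gate, namely that it prepares a biased coin which can be added to a parity. It is not clear that an arbitrary gate can do the same. Every qubit is measured, so nothing can be discarded, and the outcomes that never occur may give the hidden parity away.

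In this letter, we therefore ask: *which gates make distribution learning hard, and how many uses does it take?* To our knowledge this question has not been considered before. The answer, summarized in Table I, depends on the arithmetic of the local dimension. In particular, the hardness theorem of Ref. [5] extends to every non-Clifford qubit gate, but fails for the $T$-gate itself in dimension five.

| Resource added to Clifford circuits | $p=2$ | $p=3$ or $p\equiv1 \bmod 6$ | $p\equiv5 \bmod 6$ |
|---|---|---|---|
| One $T$-gate | hard [5] | hard | **efficient** |
| One copy of a magic state | always hard | **sometimes efficient** | **sometimes efficient** |
| Two copies of a magic state, or two uses of a non-Clifford gate | always hard | always hard | always hard |

*Table I. Complexity of learning an evaluator in prime dimension $p$. Hardness is under the LPN assumption. The algorithms are unconditional.*

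***Setting.*** — We fix a prime $p$, and write $\mathbb F=\mathbb F_p$ and $\omega=e^{2\pi i/p}$. Measuring an $n$-qudit state in the computational basis gives its *output distribution* on $\mathbb F^n$. We use the learning model of Refs. [5, 8].

**Problem 1 (Distribution learning).** The learner receives $\varepsilon,\delta>0$ and samples from an unknown member $P$ of a known class $\mathcal D$. With probability at least $1-\delta$, it must return a representation of some $Q$ within total variation distance $\varepsilon$ of $P$.

The representation is either a *generator*, which efficiently samples from $Q$, or an *evaluator*, which efficiently computes $x\mapsto Q(x)$. We call a class *efficiently learnable* if both can be found classically in time $\mathrm{poly}(n,1/\varepsilon,1/\delta)$.

A *magic state* is any pure state that is not a stabilizer state. For a gate $G$ or a state $\psi$ on $k$ qudits, we consider two classes:

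- $\mathcal D_{G,t}$, the output distributions of Clifford circuits with at most $t$ uses of $G$, acting on $|0^n\rangle$.
- $\mathcal D_\psi$, the output distributions of Clifford circuits acting on $\psi\otimes|0^{n-k}\rangle$.

Here $G,t,\psi$ are fixed as $n$ grows, and the entries of $G$ and $\psi$ are efficiently computable numbers.

An *LPN sample* with secret $s\in\mathbb F^m$ and rate $\eta$ is a pair $(a,a\cdot s+e)$. The vector $a$ is uniform, and $e$ is uniform with probability $\eta$ and zero otherwise. The *LPN assumption* states that for no constant $\eta\in(0,1)$ can a polynomial-time algorithm, classical or quantum, recover $s$ from such samples. For $p=2$ this is the assumption of Ref. [5], and it is also standard over larger fields [9].

We call a class *LPN-hard* if a polynomial-time algorithm that learns an evaluator for it yields a polynomial-time algorithm for LPN at some constant rate. All our hardness results hold already for one-dimensional nearest-neighbour circuits of depth $n^{\Omega(1)}$.

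***Learning with a single $T$-gate.*** — The $T$-gate is $\mathrm{diag}(1,e^{i\pi/4})$ for $p=2$ and $\mathrm{diag}(1,e^{2\pi i/9},e^{-2\pi i/9})$ for $p=3$. For $p\geq5$ it is
$$T|x\rangle=\omega^{x^3}|x\rangle .$$
These gates play the same role in the Clifford hierarchy and in magic state distillation in all prime dimensions [2, 10]. For learning, they behave differently.

**Theorem 1.** *If $p\equiv5\pmod6$, then $\mathcal D_{T,1}$ is efficiently learnable, at any depth. For every other prime it is LPN-hard.*

*Proof (sketch):* Within an affine subspace, the probability of an outcome depends on one hidden affine form $b$. For $p\ge5$, the nontrivial case has weights $|\sum_x\omega^{x^3+bx}|^2$. Such a weight vanishes exactly when $x^3+bx$ permutes $\mathbb F$. For $p\equiv1\pmod 3$ this never happens, and we can embed LPN. For $p\equiv2\pmod3$ it happens at $b=0$. Every sample then satisfies the exact equation $b^{p-1}=1$, which can be found by linearization. $\square$

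For example, the weights for $p=5$ are approximately $(0,\,0.076,\,0.2,\,0.2,\,0.524)$, and $O(n^4+\varepsilon^{-2})$ samples suffice at constant $\delta$. Using linearization against noise that omits a value is due to Friedl et al. [11] and to Arora and Ge [12]. The residue of $p$ modulo $3$ is also known to govern the symmetries of $T$-states [13].

***A dichotomy for gates and states.*** — Next, we identify the general mechanism. A *period* of a distribution $P$ is a vector $h$ with $P(x+h)=P(x)$ for all $x$. Periods of a set are defined through its indicator function. Periods form a subspace, and
$$\mathrm{Per}(P)\subseteq\mathrm{Per}(\operatorname{supp}P).$$
We call $P$ *transparent* if equality holds, and *opaque* otherwise. Clifford distributions are transparent, and so is every distribution on $\mathbb F$ that has a zero. A distribution that is nowhere zero and not uniform is opaque.

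**Theorem 2.** *Let $\mathcal D$ be $\mathcal D_{G,t}$ or $\mathcal D_\psi$.*

1. *If every member of $\mathcal D$ is transparent, then $\mathcal D$ is efficiently learnable. Otherwise it is LPN-hard.*
2. *The case is determined by the finitely many members on $4kt$ qudits for $\mathcal D_{G,t}$, and on $k$ qudits for $\mathcal D_\psi$.*
3. *There is a constant $\eta'<1$ such that an efficient classical algorithm for LPN at rate $\eta'$ would make $\mathcal D$ efficiently learnable.*

*Proof (sketch):* Each member is one of finitely many small distributions, hidden by an affine map. Linearization finds the support. In the transparent case this gives the periods, and what remains is a histogram of constant size. In the opaque case, some direction carries non-uniform noise of full support, which can be synthesized from LPN noise. $\square$

By the last statement, a hardness assumption on LPN is necessary for any lower bound on these classes.

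***Hardness for every non-Clifford gate.*** — A *profile* of a $k$-qudit state $\psi$ is the output distribution of $C\psi$ for some $k$-qudit Clifford unitary $C$. By Theorem 2, hardness amounts to the existence of an opaque profile. A generic state has one. However, there are only finitely many stabilizer bases, so a basis cannot be perturbed to remove a zero. Indeed, the proof of Theorem 1 exhibits a state with a zero in every non-uniform profile. Our main result limits this phenomenon.

**Theorem 3.** *Let $\psi$ be any magic state and $G$ any non-Clifford gate, on any number of qudits.*

1. *If $p=2$, then $\psi$ has a profile that is nowhere zero and not uniform. The classes $\mathcal D_\psi$ and $\mathcal D_{G,1}$ are LPN-hard.*
2. *For every prime $p$, the state $\psi\otimes\psi$ has such a profile. The classes $\mathcal D_{\psi\otimes\psi}$ and $\mathcal D_{G,2}$ are LPN-hard.*

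*Proof (sketch):* We measure amplitudes with a $p$-adic absolute value on $\mathbb C$. Then $\omega$ is close to $1$, and in a suitable basis the shift and clock operators are close to the identity. All vectors of one stabilizer basis therefore agree to leading order, up to scalars. Hence a single nonzero number can certify that none of the $p^k$ amplitudes vanishes.

To leading order, $\psi$ is a polynomial in characteristic $p$, and the certificate is a formal Gaussian expectation of this polynomial. On qubits, Hadamard gates can always make it nonzero. For odd $p$, all Gaussian expectations vanish exactly when the polynomial is odd, and taking two copies removes this obstruction. Finally, an uncertainty relation for exponents lets us choose the basis so that it measures a Pauli operator with nonzero expectation value. $\square$

By Theorem 1, the number two is optimal under the LPN assumption. The proof also gives an elementary statement that may be of independent interest: *every nonzero vector in $(\mathbb C^2)^{\otimes k}$ can be made nowhere zero by applying Hadamard gates to a subset of the qubits.*

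Our use of a $p$-adic valuation on arbitrary complex numbers follows Monsky [14]. Lattices invariant under Clifford groups are classical objects [1, 15], and their arithmetic has been used for lower bounds on non-Clifford resources [16–18]. Here such a lattice serves to exclude zeros, for states with no arithmetic structure of their own.

***The exceptions.*** — We now turn to the resources that keep learning efficient. They exist in every odd prime dimension, and can involve arbitrarily many qudits. Call $\psi$ *odd* if $\psi(-x)=-\psi(x)$ for all $x$.

**Theorem 4.** *Let $p$ be odd and $k\ge1$. Outside a finite union of proper subspaces of the odd subspace, every odd $k$-qudit state $\psi$ has an efficiently learnable class $\mathcal D_\psi$. These states are not eigenvectors of any nontrivial Pauli operator.*

*Proof (sketch):* Antisymmetry forces one zero in every profile, and generically there is no other. The complement of a point has no nonzero period. $\square$

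The smallest example is the qutrit strange state $(|1\rangle-|2\rangle)/\sqrt2$, which has maximal Wigner negativity [19]. It keeps learning efficient, while the less negative qutrit $T$-state does not.

A gate can be applied to many different inputs, so it is much harder for a gate to be an exception. For a polynomial $f$ on $\mathbb F^k$, let $G_f|x\rangle=\omega^{f(x)}|x\rangle$.

**Theorem 5.** *Let $p\ge5$ and let $f$ have degree $d\geq3$, where $d=3$ or $p>d^4$. If $p\equiv5\pmod6$ and $f$ is the cube of a linear form plus terms of degree at most two, then $\mathcal D_{G_f,1}$ is efficiently learnable. In all other cases it is LPN-hard.*

*Proof (sketch):* We restrict $f$ to a line or a plane and add a quadratic phase. We choose this phase so that no linear term makes the values equidistributed. For $d=3$ we use power sums, and for $d\geq4$ the structure of permutation polynomials of low degree. $\square$

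In this range, the only exception is thus the $T$-gate itself, up to Clifford gates.

***Conclusions.*** — We have shown that on qubits the transition found in Ref. [5] occurs for every non-Clifford gate, and that in odd prime dimension it is delayed by at most one gate. It is decided by the pattern of impossible outcomes rather than by the amount of magic. As in Ref. [5], our LPN-based lower bounds concern evaluators.

Several questions remain. Firstly, is $T$ the only exceptional gate? Theorem 5 does not cover non-diagonal gates or general phases. Removing its degree restriction is a question about functions $f$ for which every $f(x)+ax^2$ becomes a permutation after adding a linear term. Secondly, can the exceptional states be classified? Thirdly, what happens in composite dimension? Finally, our algorithm uses exact zeros and runs in time $n^{O(p)}$ for the $T$-gate. It would be interesting to know whether this exponent is necessary.

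## Appendix A: Preliminaries

Let $X|x\rangle=|x+1\rangle$ and $Z|x\rangle=\omega^x|x\rangle$, so that $ZX=\omega XZ$. A *Pauli observable* is an operator $W=cX^aZ^b$ with $W^p=1$. Its *label* is $(a,b)\in\mathbb F^{2n}$, and commutation phases are given by the symplectic form on labels. We use four standard facts.

- **(F1)** Suppose two tuples of Pauli observables each have linearly independent labels, and have the same pairwise commutation phases. Then a Clifford unitary conjugates one tuple to the other. This is Witt's theorem, followed by a Pauli correction.
- **(F2)** A sum $\sum_x\omega^{g(x)}$ vanishes if and only if $g$ takes every value of $\mathbb F$ equally often. For odd $p$, it is nonzero if $g$ has degree two and a nondegenerate quadratic part.
- **(F3)** The sum $\sum_{x\in\mathbb F}x^i$ is $-1$ if $i$ is a positive multiple of $p-1$, and $0$ otherwise.
- **(F4)** A nonzero function on $\mathbb F^r$ of degree at most $D$ is nonzero on at least a fraction $p^{-D}$ of the points.

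**Definition 1 (Embedding).** Let $q$ be a distribution on $\mathbb F^k$. An *embedding* of $q$ is the law of $\phi(y,z)$, where $y\sim q$, the vector $z\in\mathbb F^r$ is independent and uniform, and $\phi:\mathbb F^{k+r}\to\mathbb F^n$ is affine and injective.

Let $P$ be such an embedding and let $\phi_0$ be the linear part of $\phi$. Then $\mathrm{Per}(P)=\phi_0(\mathrm{Per}(q)\times\mathbb F^r)$, and likewise for supports. Hence $P$ is transparent if and only if $q$ is.

The next three lemmas are versions of the usual compression of doped circuits (compare Ref. [3]).

**Lemma 2.** *Every member of $\mathcal D_\psi$ is an embedding of a profile of $\psi$.*

*Proof:* Let $x$ be the outcome of measuring $C(\psi\otimes|0^{n-k}\rangle)$. Then $\omega^{u\cdot x}$ is the outcome of $W_u=C^\dagger Z^uC$ on the input state. The labels of the $W_u$ form a subspace $L=L^\perp$. Let $S$ consist of the labels of the $Z$-type operators on the ancillas. Let $K_0\subseteq K_1$ be the sets of $u$ whose label lies in $S$ and in $S^\perp$, respectively. Then
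$$\dim K_1=2n-\dim(L+S)=k+\dim K_0 .$$

For $u\in K_1$ we have $W_u=W'_u\otimes Z^{b(u)}$, and $W'_u$ is scalar exactly when $u\in K_0$. So $u\cdot x$ is constant for $u\in K_0$. Choose a basis $u_1,\dots,u_k$ of $K_1$ modulo $K_0$. The observables $W'_{u_i}$ commute and have independent labels. By (F1), the law of $(u_i\cdot x)_i$ is a profile of $\psi$.

For $u\notin K_1$, the operator $W_u$ shifts an ancilla, so $\mathbf E\,\omega^{u\cdot x}=0$. By Fourier inversion, the coordinates given by a basis of a complement of $K_1$ are uniform and independent of the others. $\square$

**Lemma 3.** *Let $G$ act on $k$ qudits and let $n\geq4kt$. A state prepared by Clifford gates and at most $t$ uses of $G$ has the form $C(\psi\otimes|0\cdots0\rangle)$. Here $C$ is Clifford, and $\psi$ is a state on $4kt$ qudits prepared with the same resources.*

*Proof:* We use induction on $t$, the case $t=0$ being trivial. Let the state before the last $G$ be $C(\psi\otimes|0\cdots0\rangle)$, with $\psi$ on $4k(t-1)$ qudits. Since swaps are Clifford, we may assume that $G$ acts on the first $k$ qudits. Consider the $2k$ observables $C^\dagger X_iC$ and $C^\dagger Z_iC$ with $i\le k$.

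Invertible linear maps on the ancillas are Clifford and fix $|0\cdots0\rangle$, so they can be absorbed into $C$. One such map confines the ancilla $X$-parts of these observables to $2k$ ancillas. A second map, on the remaining ancillas, confines the remaining $Z$-parts to $2k$ more.

The observables now act on $4kt$ qudits. By (F1) they equal $C_1^\dagger X_iC_1$ and $C_1^\dagger Z_iC_1$ for a Clifford $C_1$ on those qudits. As $G$ is a polynomial in the $X_i$ and $Z_i$, we obtain $GC=C\,C_1^\dagger GC_1$. $\square$

**Lemma 4.** *If $\varphi$ is a stabilizer state, then $T_1\varphi$ is either a stabilizer state or of the form $C(T|+\rangle\otimes|0\cdots0\rangle)$ with $C$ Clifford. Here $|+\rangle$ is the uniform superposition.*

*Proof:* If $Z_1$ commutes with all stabilizers of $\varphi$, then $\varphi$ is an eigenvector of $Z_1$, and hence of $T_1$. Otherwise choose stabilizer generators $S_1,\dots,S_n$ such that $Z_1S_1=\omega S_1Z_1$ and the others commute with $Z_1$. By (F1), a Clifford $C$ conjugates $(Z_1,X_1,Z_2,\dots,Z_n)$ to $(Z_1,S_1,S_2,\dots,S_n)$. Then $\varphi\propto C|+,0,\dots,0\rangle$, and $C$ commutes with $T_1$. $\square$

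## Appendix B: Useful reductions

In this section, $\mathcal Q$ is a fixed finite set of distributions on $\mathbb F^k$ with $k\geq1$, and $\mu>0$ is the smallest nonzero probability that occurs in it. Implied constants depend on $\mathcal Q$.

**Lemma 5 (Learning from the support).** *If every $q\in\mathcal Q$ is transparent, then the class of embeddings of members of $\mathcal Q$ is efficiently learnable.*

*Proof:* Let $P$ be an embedding of $q\in\mathcal Q$ through $\phi$, and put $D=k(p-1)$. Let $v(x)$ list the values at $x$ of the $N=O(n^D)$ monomials of degree at most $D$. The algorithm has three steps.

*Step 1: the support.* Let $E$ be the span of the vectors $v(x)$ with $x\in\operatorname{supp}P$. The support is cut out by the affine equations of the image of $\phi$, together with one polynomial of degree at most $D$ in $k$ affine forms. Hence $x\in\operatorname{supp}P$ if and only if $v(x)\in E$.

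Suppose that the vectors $v(x)$ of the samples seen so far span a proper subspace of $E$. Then some polynomial $g$ of degree at most $D$ vanishes on these samples, but not at some support point $\phi(y_0,z_0)$. Apply (F4) to $z\mapsto g(\phi(y_0,z))$. It shows that the next sample enlarges the span with probability at least $\mu p^{-D}$. So $O(N+\log(1/\delta))$ samples span $E$, except with probability $\delta/3$. Gaussian elimination now decides membership in the support.

*Step 2: the periods.* Let $V=\mathrm{Per}(\operatorname{supp}P)=\mathrm{Per}(P)$. At most $p^k$ cosets of $V$ meet the support. The difference $h$ of two fresh samples therefore lies in $V$ with probability at least $p^{-k}$, and is then uniform in $V$.

We accept $h$ if $x+h\in\operatorname{supp}P$ for $O(\log(n/\delta))$ fresh samples $x$. Every $h\in V$ is accepted. If $h=\phi_0(h',h'')\notin V$, then some $y\in\operatorname{supp}q$ has $y+h'\notin\operatorname{supp}q$. Each sample then rejects $h$ with probability at least $\mu$. Among $O(n+\log(1/\delta))$ differences, the accepted ones thus span exactly $V$, except with probability $\delta/3$.

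*Step 3: the weights.* Draw $O(\varepsilon^{-2}\log(2/\delta))$ samples $x_i$, and let $Q$ be the average of the uniform distributions on the cosets $x_i+V$. Both $P$ and $Q$ are constant on cosets. So $\mathrm{TV}(P,Q)$ is the error of an empirical distribution on at most $p^k$ points. It is at most $\varepsilon$, except with probability $\delta/3$. Linear algebra gives a generator and an evaluator for $Q$. $\square$

The next reduction extends the one for noisy parities in Refs. [5, 8].

**Lemma 6 (From LPN to learning).** *If $\mathcal D_{G,t}$ or $\mathcal D_\psi$ contains an opaque distribution $q$, then it is LPN-hard. For every $c>0$, this holds for nearest-neighbour circuits of depth $O(n^c)$.*

*Proof:* Invertible linear maps are Clifford. So we may assume that the first unit vector is a period of $\operatorname{supp}q$ but not of $q$. Write points as $(y,z)$ with $y\in\mathbb F$. Whenever $z$ has positive probability, $q(y|z)>0$ for all $y$. Fix $\eta\in(0,1)$ with $\eta/p$ below all these conditional probabilities. For $s\in\mathbb F^m$, define
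$$P_s(a,y,z)=p^{-m}\,q(y-a\cdot s,z).$$

To prepare $P_s$, run the constant-size circuit for $q$ next to $m$ qudits in the state $|+\rangle$. Then swap the $y$-qudit along the line, adding $s_ia_i$ to it at site $i$. This takes depth $O(m)$ and only Clifford gates. Padding with polynomially many idle qudits makes the depth $O(n^c)$.

Given an LPN sample $(a,a\cdot s+e)$ at rate $\eta$, draw $z$ from its marginal under $q$. Draw $e'$ from the distribution $(q(\cdot|z)-\eta/p)/(1-\eta)$. Then $e+e'$ has law $q(\cdot|z)$, so $(a,a\cdot s+e+e',z)$ is a sample of $P_s$. Rounding errors in this step can be made negligible.

Now suppose the learner returns an evaluator for $Q$ with $\mathrm{TV}(P_s,Q)\le\varepsilon$. We query it with the idle coordinates set to zero. Since $p$ is prime, the $p$ translates of $q$ in the $y$-direction are distinct. Let $\Delta>0$ be their least pairwise $\ell_1$-distance. We have
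$$\mathbf E_a\sum_{y,z}\bigl|p^mQ(a,y,z)-q(y-a\cdot s,z)\bigr|\le2\varepsilon .$$
Take $\varepsilon=\Delta/48$. By Markov's inequality, the inner sum is below $\Delta/3$ for at least $7/8$ of all $a$. For these $a$, the translate nearest to $p^mQ(a,\cdot,\cdot)$ identifies $a\cdot s$. Subtracting the answers at a random $a$ and at $a$ plus the $i$-th unit vector gives $s_i$ with probability at least $3/4$. Majority votes recover $s$. $\square$

For the converse, we isolate one Fourier direction at random, following Ref. [20].

**Lemma 7 (From learning to LPN).** *For every $\mathcal Q$ there is a constant $\eta'<1$ with the following property. If LPN at rate $\eta'$ has an efficient classical algorithm, then the embeddings of members of $\mathcal Q$ are efficiently learnable.*

*Proof:* Step 1 of Lemma 5 does not use transparency, and its samples affinely span the support. We take coordinates on this affine span. Then $R=\mathrm{Per}(P)^\perp$, defined with the dot product, has dimension at most $k$.

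Call $u\ne0$ *biased* if $u\cdot x$ is not uniform. By Fourier inversion, the biased vectors span $R$. Once they are found, Step 3 of Lemma 5 applies. Only finitely many laws of $u\cdot x$ can occur. Hence there is a constant $\gamma>0$ such that every biased $u$ has a value $c$ with $\Pr[u\cdot x=c]\ge1/p+\gamma$.

Fix such $u$ and $c$, and choose vectors $x_0,h,w_1,\dots,w_k$ uniformly. With probability at least $p^{-k(k+2)}$,
$$u\cdot x_0=c,\qquad u\cdot h=1,\qquad R\cap\{w_1,\dots,w_k\}^\perp=\mathbb Fu .$$
Assume this event. Map each sample $x$ to $x'=\lambda(x-x_0+\sum_ir_iw_i)$, with fresh uniform $r_i\in\mathbb F$ and $\lambda\in\mathbb F\setminus\{0\}$. The Fourier transform of the law of $x'$ is supported on $\mathbb Fu$, so $x'$ is uniform given $e=u\cdot x'$. Moreover, $e$ is zero with probability at least $1/p+\gamma$, and is otherwise uniform among the nonzero values.

For uniform $b\in\mathbb F$, the vector $a=x'+bh$ is uniform and independent of $e$, and $b=a\cdot u-e$. So $(a,b)$ is an LPN sample with secret $u$. Its rate is one of finitely many numbers, all at most $\eta'=1-\gamma$. We guess this rate, raise it to $\eta'$ by randomizing labels, and run the LPN algorithm.

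After $O(\log(2/\delta))$ repetitions, all biased vectors appear among the outputs, except with probability $\delta/3$. We discard the other outputs by estimating the law of $u\cdot x$. $\square$

## Appendix C: Proof of Theorem 1

For $g:\mathbb F^r\to\mathbb F$, measuring $p^{-r/2}\sum_x\omega^{g(x)}|x\rangle$ in the Fourier basis gives
$$q_g(b)=p^{-2r}\Bigl|\sum_x\omega^{g(x)+b\cdot x}\Bigr|^2 .$$
The Fourier coefficients of $q_g$ are the autocorrelations of $\omega^g$. Hence
$$q_g\text{ is not uniform if }\ \sum_x\omega^{g(x+h)-g(x)}\neq0\ \text{ for some }h\ne0. \tag{1}$$

*Proof of Theorem 1:* Let $p\equiv5\pmod6$. By Lemmas 2 and 4, every member of $\mathcal D_{T,1}$ is an embedding of a profile of $|0\rangle$ or of $T|+\rangle$. The profiles of $|0\rangle$ are uniform or point masses.

Up to powers and phases, the nontrivial Pauli observables on one qudit are $Z$ and the $XZ^c$. The latter are the conjugates of $X$ by the Clifford gates $\omega^{ax^2}$. Up to affine relabelling, the profiles of $T|+\rangle$ are therefore the uniform distribution and the $q_{x^3+ax^2}$ with $a\in\mathbb F$. At $b=a^2/3$,
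$$x^3+ax^2+bx=(x+a/3)^3-a^3/27 .$$
This is a permutation of $\mathbb F$, because $3\nmid p-1$. By (F2) the profile has a zero. A proper nonempty subset of $\mathbb F$ has no nonzero period, so all profiles are transparent. Lemma 5 applies with $k=1$.

For the other primes, Lemma 6 asks for one opaque profile of $T|+\rangle$. We use the Fourier basis.

- For $p=2$, the probabilities are $\cos^2(\pi/8)$ and $\sin^2(\pi/8)$.
- For $p=3$, they are $(1+2\cos\theta)^2/9$ with $\theta=2\pi/9,\,8\pi/9,\,14\pi/9$. These are nonzero and distinct.
- For $p\equiv1\pmod6$, we show that $q_{cx^3}$ is opaque for every $c\neq0$. Put $m=(p-1)/3$. By (F3), $\sum_x(cx^3+bx)^m=-c^m\ne0$, whereas a permutation would give $\sum_yy^m=0$. By (F2), $q_{cx^3}$ is nowhere zero. It is not uniform by (1) and (F2), since $c(x+1)^3-cx^3$ has degree two. $\square$

## Appendix D: Proof of Theorem 2

*Proof:* Up to phases, there are finitely many Clifford unitaries on a fixed number of qudits. So the members of $\mathcal D$ on $4kt$ qudits, respectively $k$ qudits, form a finite set $\mathcal Q$. By Lemmas 2 and 3, every member on more qudits is an embedding of some $q\in\mathcal Q$. Members on fewer qudits appear in $\mathcal Q$ after padding.

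Embeddings preserve both transparency and opacity, which gives the second statement. Lemmas 5 and 6 give the first, and Lemma 7 gives the third. $\square$

## Appendix E: Proof of Theorem 3

The $p$-adic absolute value on $\mathbb Q$ extends to a non-archimedean absolute value $|\cdot|_p$ on $\mathbb C$. We fix an extension, and set
$$\mathcal O=\{c:|c|_p\le1\},\qquad\mathfrak m=\{c:|c|_p<1\},\qquad\kappa=\mathcal O/\mathfrak m .$$
Then $\kappa$ is a field containing $\mathbb F$.

Choose $\varrho\in\mathbb C$ with $\varrho^2=\omega-1$. The numbers $1-\omega^j$ with $0<j<p$ divide one another in $\mathbb Z[\omega]\subset\mathcal O$, and their product is $p$. Hence $|p|_p=|\varrho|_p^{2p-2}$, and $\varrho\in\mathfrak m$. For an operator $W$, write $\nabla W=(W-1)/\varrho$. Then
$$\nabla(WW')=\nabla W+\nabla W'+\varrho\,\nabla W\,\nabla W' . \tag{2}$$

On $k$ qudits, consider the vectors
$$e_\alpha=\prod_i(\nabla X_i)^{\alpha_i}|0^k\rangle,\qquad\alpha\in\{0,\dots,p-1\}^k .$$
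They form a basis, since they are triangular with respect to the computational basis. Let $\Lambda$ be their $\mathcal O$-span. We identify $\Lambda/\mathfrak m\Lambda$ with
$$\kappa[\tau_1,\dots,\tau_k]/(\tau_1^p,\dots,\tau_k^p)$$
through $e_\alpha\mapsto\tau^\alpha$.

**Definition 8 (Residue polynomial).** Expand a nonzero vector $\psi$ in the basis $e_\alpha$, divide by a coefficient of largest $p$-adic absolute value, and reduce modulo $\mathfrak m$. The result is the *residue polynomial* $f_\psi\neq0$, which is defined up to a nonzero scalar.

Since the basis is a product basis, $f_{\psi\otimes\psi'}(\tau,\tau')=f_\psi(\tau)f_{\psi'}(\tau')$. We first show that Pauli operators become position and momentum operators on residue polynomials.

**Lemma 9.** *The operator $\nabla(X^aZ^b)$ preserves $\Lambda$, and acts on $\Lambda/\mathfrak m\Lambda$ as $\sum_i(a_i\tau_i+b_i\partial_i)$.*

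*Proof:* By (2), it suffices to treat $A=\nabla X$ and $B=\nabla Z$ on one qudit. We have $Ae_j=e_{j+1}$ for $j<p-1$. Expanding $(1+\varrho A)^p=1$ gives
$$Ae_{p-1}=-\sum_{j=1}^{p-1}\binom pj\varrho^{\,j-p}e_j .$$
The $j$-th coefficient has absolute value $|\varrho|_p^{p-2+j}<1$. So $A$ preserves $\Lambda$ and reduces to multiplication by $\tau$.

The relation $ZX=\omega XZ$ becomes
$$BA=\omega AB+1+\varrho(A+B).$$
Starting from $Be_0=0$, induction on $j$ gives $Be_j\in\Lambda$ and $Be_j\equiv je_{j-1}$ modulo $\mathfrak m\Lambda$. $\square$

**Lemma 10 (The Fourier transform reverses exponents).** *Let $c\ne0$, and let $F$ be a one-qudit Clifford with $FZ^cF^\dagger=X$ and $FXF^\dagger=Z^{-c}$. Applying $F$ to qudit $i$ changes the set of monomials of the residue polynomial by the map $\alpha_i\mapsto p-1-\alpha_i$.*

*Proof:* Choose a scalar $\lambda$ with $u=\lambda F^\dagger|0\rangle\in\Lambda\setminus\mathfrak m\Lambda$. Since $Xu=u$, the reduction of $u$ is annihilated by $\tau$. It is therefore a nonzero multiple of $\tau^{p-1}$. By Lemma 9,
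$$\lambda F^\dagger e_j=(\nabla (Z^c))^ju$$
lies in $\Lambda$ and reduces to a nonzero multiple of $\tau^{p-1-j}$.

Thus the matrix of $\lambda F^\dagger$ has entries in $\mathcal O$, and its reduction is antidiagonal and invertible. Its determinant is a unit of $\mathcal O$, so its inverse has the same properties. Tensoring with the identity proves the claim. $\square$

Let $\Sigma$ be a symmetric $k\times k$ matrix over $\mathbb F$, with $\Sigma=0$ if $p=2$. The Pauli observables
$$W_i=X_i\prod_jZ_j^{-\Sigma_{ij}},\qquad i=1,\dots,k,$$
commute and have independent labels. By (F1), their joint outcome distribution is a profile, which we call the *$\Sigma$-profile*.

We define a linear functional $\mathbb E_\Sigma$ on $\kappa[\tau_1,\dots,\tau_k]$ by Wick's formula,
$$\mathbb E_\Sigma(\tau_{i_1}\cdots\tau_{i_r})=\sum_{M}\ \prod_{\{a,b\}\in M}\Sigma_{i_ai_b},$$
where $M$ ranges over the perfect matchings of $\{1,\dots,r\}$. In particular, $\mathbb E_\Sigma(1)=1$. Sorting the matchings by the partner of the first factor gives
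$$\mathbb E_\Sigma(\tau_ig)=\sum_j\Sigma_{ij}\,\mathbb E_\Sigma(\partial_jg). \tag{3}$$

This functional vanishes on all multiples of $\tau_i^p$. For $p=2$ this is clear, since $\Sigma=0$. For odd $p$, cyclically permuting $p$ of the factors $\tau_i$ preserves the weight of a matching. A fixed matching would have to pair these $p$ factors among themselves, which is impossible. So all orbits have size $p$, and the sum is zero in $\kappa$.

**Lemma 11 (One certificate for all amplitudes).** *If $\mathbb E_\Sigma(f_\psi)\ne0$, then the $\Sigma$-profile of $\psi$ is nowhere zero.*

*Proof:* Let $\ell=\langle\varphi|$ be any joint left eigenvector of the $W_i$, rescaled so that $\max_\alpha|\ell(e_\alpha)|_p=1$. It induces a nonzero functional $\bar\ell$ on $\Lambda/\mathfrak m\Lambda$. If $\ell W_i=\omega^b\ell$, then
$$\ell\,\nabla W_i=\frac{\omega^b-1}{\varrho}\,\ell,\qquad\frac{\omega^b-1}{\varrho}\in\varrho\,\mathcal O\subseteq\mathfrak m .$$
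By Lemma 9, $\bar\ell$ therefore satisfies the recursion (3), whatever the eigenvalues are. Induction on the degree gives $\bar\ell=\bar\ell(1)\,\mathbb E_\Sigma$, and so $\bar\ell(1)\neq0$. Hence $\bar\ell(f_\psi)\ne0$, which implies $\langle\varphi|\psi\rangle\ne0$. $\square$

**Lemma 12.** *Let $p$ be odd, and let $g$ be a polynomial over $\kappa$ with all exponents below $p$. If $g$ contains a monomial of even total degree, then $\mathbb E_\Sigma(g)\ne0$ for some $\Sigma$.*

*Proof:* Group the matchings for $\tau^\alpha$ by the numbers $n_{ij}$ of pairs of type $\{i,j\}$. This gives
$$\mathbb E_\Sigma(\tau^\alpha)=\sum_{(n_{ij})}\frac{\prod_i\alpha_i!}{\prod_{i\le j}n_{ij}!\,\prod_i2^{n_{ii}}}\ \prod_{i\le j}\Sigma_{ij}^{n_{ij}} .$$
The sum is over symmetric arrays of nonnegative integers with $2n_{ii}+\sum_{j\ne i}n_{ij}=\alpha_i$. It is nonempty when $\sum_i\alpha_i$ is even.

All $\alpha_i$ and $n_{ij}$ are below $p$, so every coefficient is nonzero in $\kappa$. The array determines $\alpha$, so different monomials of $g$ cannot cancel. Hence $\mathbb E_\Sigma(g)$ is a nonzero polynomial in the entries $\Sigma_{ij}$ with $i\le j$, of degree below $p$ in each. Such a polynomial is nonzero at some point with coordinates in $\mathbb F$. $\square$

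We now combine these lemmas.

*Proof of Theorem 3:* Suppose that all Pauli observables with nonzero expectation value in $\psi$ commute. Then $|\psi\rangle\langle\psi|$ is diagonal in a stabilizer basis, and being pure it is a stabilizer state. So a magic state has two non-commuting Pauli observables with nonzero expectation values. Clifford unitaries do not change the set of profiles. By (F1), we may thus assume that
$$\langle\psi|X_1|\psi\rangle\ne0\quad\text{and}\quad\langle\psi|Z_1^c|\psi\rangle\ne0\quad\text{for some }c\ne0. \tag{4}$$

*Qubits.* Choose a monomial $\tau^\alpha$ of $f_\psi$, and apply a Hadamard gate to each qubit with $\alpha_i=1$. By Lemma 10, the new residue polynomial has a nonzero constant term. This term is its expectation under $\mathbb E_0$. By Lemma 11, measuring all $X_i$ gives a nowhere-zero profile. This part of the argument applies to every nonzero vector.

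By (4), $X_1$ has nonzero expectation value whether or not a Hadamard gate acted on the first qubit. So the profile is not uniform. Its product with itself is a suitable profile of $\psi\otimes\psi$.

*Odd $p$.* Let $j$ be the smallest exponent of $\tau_1$ in $f_\psi$. If $j>(p-1)/2$, apply the gate $F$ of Lemma 10 to the first qudit. The smallest exponent is then below $(p-1)/2$. The new expectation value of $X_1$ is the old one of $Z_1^c$. In either case, we may assume that
$$2j\le p-1\qquad\text{and}\qquad\langle\psi|X_1|\psi\rangle\ne0 .$$

Mark the second copy by primes, and identify the first variables of the two copies:
$$g=f_\psi(\tau_1,\tau_2,\dots,\tau_k)\,f_\psi(\tau_1,\tau'_2,\dots,\tau'_k)\bmod\tau_1^p .$$
Let $\lambda\tau_1^j\tau^\beta$ be a nonzero term of $f_\psi$, where $\tau^\beta$ does not involve $\tau_1$. Since $j$ is minimal and $2j<p$, the polynomial $g$ contains $\tau_1^{2j}\tau^\beta\tau'^\beta$ with coefficient $\lambda^2$. This monomial has even degree. Lemma 12 gives a symmetric matrix $\Sigma'$ of size $2k-1$ with $\mathbb E_{\Sigma'}(g)\ne0$.

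Form a matrix $\Sigma$ of size $2k$ by duplicating the row and column of index $1$ as those of index $1'$. By Wick's formula, and because $\mathbb E_{\Sigma'}$ vanishes on multiples of $\tau_1^p$,
$$\mathbb E_\Sigma(f_{\psi\otimes\psi})=\mathbb E_{\Sigma'}(g)\ne0 .$$
By Lemma 11, the $\Sigma$-profile of $\psi\otimes\psi$ is nowhere zero.

Since two rows of $\Sigma$ agree, $W_1W_{1'}^{-1}=X_1X_{1'}^{-1}$. This operator has expectation value $|\langle\psi|X_1|\psi\rangle|^2\ne0$, whereas uniform outcomes would give zero. So the profile is not uniform.

*Hardness.* The profiles just constructed are opaque, so Lemma 6 proves the claims for states.

For a gate $G$ on $k$ qudits, take $\psi=(G\otimes1)\Phi$ with $\Phi\propto\sum_x|x,x\rangle$. This state is prepared with one use of $G$, and it remains to check that it is magic. Suppose that it is a stabilizer state. Its marginals are maximally mixed, so no nontrivial stabilizer acts on one side only. As there are $p^{2k}$ stabilizers, every label occurs on the second side. If $W'\otimes W$ is a stabilizer, then $W'GW^{\mathsf T}=G$, so $GW^{\mathsf T}G^\dagger$ is a Pauli operator. Hence $G$ would be Clifford. $\square$

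## Appendix F: Proof of Theorem 4

*Proof:* For odd $p$, the Clifford group is generated by Pauli operators, Fourier gates, linear maps and the phases $\omega^{ax^2}$. The last three kinds commute with $|x\rangle\mapsto|-x\rangle$. So every Clifford is a Pauli operator times a Clifford $C_0$ that preserves the odd subspace. Every profile of an odd state $\psi$ is thus a translate of the output distribution of an odd state $C_0\psi$, which vanishes at $0$.

For $x\ne0$, the equation $\langle x|C_0|\psi\rangle=0$ defines a proper subspace of the odd subspace, since $C_0^\dagger(|x\rangle-|-x\rangle)$ violates it. There are finitely many such subspaces. For $\psi$ outside their union, the support of every profile is the complement of one point. It has no nonzero period, so the profile is transparent and Theorem 2 applies.

An eigenvector of a nontrivial Pauli operator has a profile supported in an affine hyperplane. This is excluded, because $p^k-1>p^{k-1}$. $\square$

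## Appendix G: Proof of Theorem 5

For $d\ge4$ we use the following known result [21, 22]. It combines two facts: permutation polynomials of low degree are exceptional, and exceptional polynomials of degree prime to $p$ are classified. The Dickson polynomial $D_r(x,\gamma)$ is defined by $D_r(z+\gamma/z,\gamma)=z^r+(\gamma/z)^r$, so that $D_r(x,\gamma)=x^r-r\gamma x^{r-2}+\cdots$.

**Lemma 13 ([21, 22]).** *If a polynomial of degree $d\geq2$ permutes $\mathbb F$ and $p>d^4$, then it is a composition of polynomials of degree one and polynomials $D_r(x,\gamma)$, with $r$ an odd prime and $\gamma\in\mathbb F$.*

*Proof of Theorem 5:* In the stated efficient case, $G_f$ is a $T$-gate between two Clifford gates, and Theorem 1 applies.

For the other cases, apply $G_f$ to the uniform superposition over a subspace. Linear maps and phases of degree at most two are Clifford. So, up to padding, $\mathcal D_{G_f,1}$ contains $q_g$ whenever $g$ is a restriction of $f$ to a subspace plus any polynomial of degree at most two. By Lemma 6, it suffices to find one opaque $q_g$. Since $d<p$, there is a line on which $f$ has degree $d$.

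*Case 1: $d=3$ and $p\equiv1\pmod6$.* On that line we can take $g=cx^3$ with $c\neq0$. This was treated in Appendix C.

*Case 2: $d=3$ and $p\equiv5\pmod6$.* Every element of $\mathbb F$ is a cube. After a linear change of variables and completing the cube, the cubic part of $f$ is $x_1^3+x_1A(x')+B(x')$. Here $A$ and $B$ are forms of degrees two and three in the other variables. By assumption they are not both zero. Restricting to a suitable plane gives
$$K=x^3+\alpha xy^2+\beta y^3,\qquad(\alpha,\beta)\ne(0,0).$$
This is not the cube of a linear form over any extension field.

Suppose first that $K$ has a repeated linear factor. That factor is unique, and hence defined over $\mathbb F$. So $K=x^2y$ in suitable coordinates, and
$$q_K(u,v)\propto\Bigl|\sum_{x:\,x^2=-v}\omega^{ux}\Bigr|^2 .$$
A sum of one or two $p$-th roots of unity is nonzero, so $(1,0)$ is a period of the support. But $q_K(u,-1)\propto\cos^2(2\pi u/p)$ is not constant. Hence $q_K$ is opaque.

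Suppose now that $K$ has three distinct linear factors over the algebraic closure, and put $m=(2p-1)/3$. We claim that $K^{m-1}\notin(x^p,y^p)$. This ideal is invariant under invertible linear substitutions over the closure, and one of them turns $K$ into $x^3+y^3$. The polynomial $(x^3+y^3)^{m-1}$ contains $x^{p-2}y^{p-2}$ with coefficient $\binom{m-1}{(m-1)/2}\neq0$, which proves the claim.

So $K^{m-1}$ has a term $\lambda x^iy^j$ with $\lambda\neq0$, $i,j<p$ and $i+j=2p-4$. Put $g=K+x^{p-1-i}y^{p-1-j}$. For any linear form $\ell$, the polynomial $(g+\ell)^m$ has degree $2p-1<3(p-1)$, and its coefficient of $x^{p-1}y^{p-1}$ is $m\lambda$. By (F3),
$$\sum_{x,y}(g+\ell)^m=m\lambda\ne0 .$$
If $g+\ell$ took each value $p$ times, this sum would vanish. By (F2), $q_g$ is nowhere zero.

The finite difference of $g$ in direction $h$ has degree at most two, with Hessian determinant
$$12\alpha h_1^2+36\beta h_1h_2-4\alpha^2h_2^2 .$$
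This is nonzero for some $h$. By (1) and (F2), $q_g$ is not uniform.

*Case 3: $d\ge4$ and $p>d^4$.* We restrict to the line, so that $f$ is univariate of degree $d$. Suppose that $q_{f+ax^2}$ has a zero. Then some $f+ax^2+bx$ is a permutation. By Lemma 13 it equals $H(R(x))$ for a polynomial $H$, where
$$R(x)=D_r(x+c,\gamma)-D_r(c,\gamma)$$
and $r$ is an odd prime dividing $d$. Here we used $D_r(\lambda x,\gamma)=\lambda^rD_r(x,\gamma/\lambda^2)$ to make $R$ monic.

We claim that $f$ and $r$ determine $R$. If $r<d$, the coefficients of $x^d,\dots,x^{d-r+1}$ in $H(R)$ are those of a multiple of $R^{d/r}$. They determine the coefficients of $R$ successively, as $d/r\neq0$ in $\mathbb F$. If $r=d\geq5$, the coefficients of $x^d,x^{d-1},x^{d-2}$ determine $c$ and $\gamma$. In both cases we used only coefficients of degree at least three, which do not depend on $a$ or $b$.

Two different values of $a$ with the same $r$ would, by subtraction, express a polynomial of degree two as a polynomial in $R$. This is impossible, since $r\geq3$. So $q_{f+ax^2}$ has a zero for fewer than $d$ values of $a$.

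Finally, let $J(x)=f(x+1)-f(x)$. The polynomial $(J(x)-J(0))/x$ has degree $d-2$, so it takes at least $(p-1)/(d-2)>d$ values on $x\ne0$. If $-2a$ is one of these values, then $J(x)+2ax$ is not injective. By (1) and (F2), $q_{f+ax^2}$ is then not uniform. Some $a$ therefore gives a distribution that is nowhere zero and not uniform. $\square$
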